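\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Prob}{{\mathbb P}}

\title{Highly entangled tensors by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Derksen and Makam proved that for $n,k\geq 2$ and $0<\varepsilon<1$, some unit tensor in $(\C^n)^{\otimes k}$ has squared spectral norm at most $k(n-1)\ln(4/\varepsilon)/\big((n^k-1)(1-\varepsilon)^k\big)$. We give a short, self-contained proof, with $\ln(1/\varepsilon)$ in place of $\ln(4/\varepsilon)$. It estimates in two ways the probability that a random tensor has a large inner product with a random pure tensor, and it uses neither nets nor moments.
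\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $n,k\geq 2$, and give $\C^n$ and $(\C^n)^{\otimes k}=\C^{n^k}$ their standard hermitian forms $\langle\cdot,\cdot\rangle$, linear in the second argument. We write $\|\cdot\|$ for the corresponding length. The {\em pure} tensors are the products $v_1\otimes\cdots\otimes v_k$ of vectors in $\C^n$, and the {\em unit} tensors are those of length $1$. A product of unit vectors is a unit tensor.

Unit tensors describe the states of a quantum system with $k$ parts, and such a state is entangled when it is not a product. One way to quantify entanglement, going back to \cite{Shimony,WG}, is to ask how close the state comes to a product. For $n=2$ and large $k$, Gross, Flammia and Eisert showed in \cite{GFE} that most states are almost maximally entangled in this sense. Derksen and Makam sharpened this in \cite{DM}, where the main theorem is an explicit existence bound for all $n$ and $k$. The purpose of this paper is to give a simpler proof of that theorem.

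\begin{definition}
For $T\in(\C^n)^{\otimes k}$, the {\em spectral norm} is
$$
\|T\|_\sigma=\max\big\{|\langle T,a_1\otimes\cdots\otimes a_k\rangle| \ :\ \|a_1\|=\cdots=\|a_k\|=1\big\}.
$$
If $\|T\|=1$, then $0<\|T\|_\sigma\leq 1$, and $E(T)=-2\log_2\|T\|_\sigma$ is called the {\em geometric measure of entanglement} of $T$.
\end{definition}

\subsection{General tensors}
It is known that $E(T)$ never exceeds $(k-1)\log_2(n)$, see \cite{QZN}. In the other direction, we prove the following.

\begin{theorem}\label{main}
Suppose that $n,k\geq 2$ and $0<\varepsilon<1$. The least spectral norm $C$ of a unit tensor in $(\C^n)^{\otimes k}$ satisfies
$$
C^2\leq\frac{k(n-1)\ln(1/\varepsilon)}{(n^k-1)(1-\varepsilon)^k}.
$$
\end{theorem}

This implies \cite[Theorem~1.5]{DM}, which is the same statement with $\ln(4/\varepsilon)$ in the numerator. The proof pairs a random unit tensor $T$ with an independent random pure unit tensor $u$. Fixing first $T$ and then $u$, we will find that for $t=C^2(1-\varepsilon)^k$,
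$$
\varepsilon^{k(n-1)}\ \leq\ \Prob\big(|\langle T,u\rangle|^2\geq t\big)\ =\ (1-t)^{n^k-1},
$$
and it only remains to take logarithms. Both sides come from one fact, the formula for the volume of a cap in a complex sphere.

The proof in \cite{DM} uses the same formula. It then establishes a triangle inequality for caps, turns a maximal packing of caps into a net, moves an optimal pure tensor onto the net one factor at a time, and applies a union bound. We keep the idea of changing one factor at a time from \cite[Proposition~3.1]{DM}. The triangle inequality, the packing and the net are not needed here, and the constant $4$ disappears with them.

Nets have been avoided before. The idea of testing at a random point and exchanging the order of integration is used by Kozhasov and Tonelli-Cueto in \cite[Theorem~3.6]{KT}, and theirs is the closest argument to ours. They combine a Lipschitz bound with an estimate for the volume of a ball around the maximizer in a product of spheres. This gives the order of magnitude $C^2=O(k\ln(k)/n^{k-1})$, but with a constant too large to recover the theorem of \cite{DM}. Our Proposition~\ref{often} replaces both estimates. Lower bounds of its type, for the probability that a multilinear form is large at random vectors, are familiar in approximation algorithms, see \cite{KN,HJLZ,FJL}.

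A second way around nets is the method of moments, used by Harrow in \cite[Section~3]{Harrow} and by Dartois and McKenna in \cite{DMc}. For every integer $p\geq1$, one has $\|T\|_\sigma^{2p}\leq\binom{n+p-1}{p}^k\,\mathbb{E}_u|\langle T,u\rangle|^{2p}$. This is proved in \cite[Theorem~2.1]{DMc} with Wick's formula and projections onto symmetric powers, and a real analogue is proved there by induction on the factors. To reach a closed form like Theorem~\ref{main} from it, one must still average over $T$, estimate the binomial coefficients and choose $p$. The argument below needs no moment computations and no such estimates. Its advantage is simplicity: we do not claim a better numerical bound than the moment method gives with the best $p$.

\subsection{Random tensors}
The same two-sided estimate shows that high entanglement is typical.

\begin{corollary}\label{fraction}
Suppose that $n,k\geq 2$, and let $T$ be uniformly distributed on the unit sphere of $(\C^n)^{\otimes k}$. With probability at least $1-k^{-k}$,
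$$
E(T)>(k-1)\log_2(n)-\log_2(k)-\log_2(\ln(k))-2.
$$
\end{corollary}

This contains \cite[Corollary~1.6]{DM}, which gives one tensor reaching this threshold when $k\geq 21$. It also contains \cite[Corollary~1.7]{DM}, which gives probability at least $1-e^{-k}$ when $n=2$ and $k\geq4$. The results of \cite{DM} on symmetric tensors and on explicit examples are separate from its main theorem, and we do not revisit them.

\section{Preliminaries}

A {\em random} unit vector, or unit tensor, will always be uniformly distributed on the unit sphere. The cap formula below is classical, and it appears as \cite[Corollary~2.5]{DM}. We recall a standard proof, which compares two simplices.

\begin{proposition}\label{cap}
Let $d\geq2$ and $0\leq t<1$. If $v\in\C^d$ is nonzero and $x$ is a random unit vector in $\C^d$, then
$$
\Prob\big(|\langle v,x\rangle|^2\geq t\|v\|^2\big)=(1-t)^{d-1}.
$$
\end{proposition}

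\begin{proof}
By scaling and unitary invariance, we may take $v=(1,0,\dots,0)$. Write $x=z/\|z\|$ with $z$ uniform in the unit ball of $\C^d$, and put $y_i=|z_i|^2$. The area of a disc is proportional to its squared radius, so $y=(y_1,\dots,y_d)$ is uniform in the simplex in $\R^d$ whose vertices are $0$ and the standard basis vectors $e_1,\dots,e_d$. Our event is $y_1\geq t(y_1+\cdots+y_d)$. It cuts out the simplex with vertices $0$, $e_1$ and $te_1+(1-t)e_i$ for $2\leq i\leq d$. The ratio of the two volumes is a triangular determinant, equal to $(1-t)^{d-1}$.
\end{proof}

\section{Main results}

Throughout this section, $0<\varepsilon<1$ and $u=x_1\otimes\cdots\otimes x_k$, where $x_1,\dots,x_k$ are independent random unit vectors in $\C^n$.

\subsection{Lower bounds on entanglement}
We first bound from below the chance that $u$ nearly attains the spectral norm of a given tensor.

\begin{proposition}\label{often}
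Every fixed $T\in(\C^n)^{\otimes k}$ satisfies
$$
\Prob\big(|\langle T,u\rangle|^2\geq(1-\varepsilon)^k\|T\|_\sigma^2\big)\geq\varepsilon^{k(n-1)}.
$$
\end{proposition}

\begin{proof}
Choose unit vectors $a_1,\dots,a_k$ that attain $\|T\|_\sigma$. For $0\leq j\leq k$, put
$$
f_j=|\langle T,x_1\otimes\cdots\otimes x_j\otimes a_{j+1}\otimes\cdots\otimes a_k\rangle|^2,
$$
so that $f_0=\|T\|_\sigma^2$ and $f_k=|\langle T,u\rangle|^2$. For $j\geq 1$, let $A_j$ be the event $f_j\geq(1-\varepsilon)f_{j-1}$.

Fix $x_1,\dots,x_{j-1}$. The inner product is linear in the $j$th factor, so there is a vector $v\in\C^n$, not depending on $x_j$, with
$$
f_j=|\langle v,x_j\rangle|^2\qquad\text{and}\qquad f_{j-1}=|\langle v,a_j\rangle|^2\leq\|v\|^2.
$$
By Proposition~\ref{cap} with $t=1-\varepsilon$, the conditional probability of $A_j$ is at least $\varepsilon^{n-1}$ (it is $1$ if $v=0$). The events $A_1,\dots,A_{j-1}$ are determined by $x_1,\dots,x_{j-1}$, so these bounds multiply to give $\Prob(A_1\cap\cdots\cap A_k)\geq\varepsilon^{k(n-1)}$. On this intersection, $f_k\geq(1-\varepsilon)^kf_0$.
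\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $T$ be a random unit tensor independent of $u$, and put $t=C^2(1-\varepsilon)^k<1$. Then
$$
\varepsilon^{k(n-1)}\ \leq\ \Prob\big(|\langle T,u\rangle|^2\geq t\big)\ =\ (1-t)^{n^k-1}\ \leq\ e^{-(n^k-1)t}.
$$
Indeed, the first inequality holds for each fixed $T$ by Proposition~\ref{often}, since $\|T\|_\sigma\geq C$. The equality holds for each fixed $u$ by Proposition~\ref{cap} with $d=n^k$. Taking logarithms gives $(n^k-1)t\leq k(n-1)\ln(1/\varepsilon)$, which is the theorem.
\end{proof}

\subsection{Entanglement of a random tensor}
To obtain the corollary, we count only those $T$ whose spectral norm is above a given level.

\begin{proof}[Proof of Corollary~\ref{fraction}]
Put $s=4k\ln(k)/n^{k-1}$ and $q=\Prob(\|T\|_\sigma^2\geq s)$. We must show that $q\leq k^{-k}$. If $s>1$ then $q=0$, so assume $s\leq1$. Take $u$ independent of $T$, and put $t=s(1-\varepsilon)^k$. Applying Proposition~\ref{often} to each $T$ with $\|T\|_\sigma^2\geq s$, and Proposition~\ref{cap} as before, we obtain
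$$
q\,\varepsilon^{k(n-1)}\ \leq\ \Prob\big(|\langle T,u\rangle|^2\geq t\big)\ \leq\ e^{-(n^k-1)t}.
$$
Choose $\varepsilon=1/k^2$. Then $(1-\varepsilon)^k\geq1-1/k\geq1/2$, and so
$$
(n^k-1)t\geq2(n-n^{1-k})\,k\ln(k)\geq(2n-1)\,k\ln(k).
$$
Therefore $q\leq k^{2k(n-1)}\,k^{-(2n-1)k}=k^{-k}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DMc} S.~Dartois and B.~McKenna, {\em A moment-based approach to the injective norm of random tensors}, arXiv:2603.01342, 2026.

\bibitem{DM} H.~Derksen and V.~Makam, {\em Highly entangled tensors}, arXiv:1803.09788, 2018.

\bibitem{FJL} T.~Fu, B.~Jiang and Z.~Li, {\em Approximation algorithms for optimization of real-valued general conjugate complex forms}, arXiv:1612.02133, 2016.

\bibitem{GFE} D.~Gross, S.~T.~Flammia and J.~Eisert, {\em Most quantum states are too entangled to be useful as computational resources}, Phys. Rev. Lett. {\bf 102} (2009), 190501.

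\bibitem{Harrow} A.~W.~Harrow, {\em The church of the symmetric subspace}, arXiv:1308.6595, 2013.

\bibitem{HJLZ} S.~He, B.~Jiang, Z.~Li and S.~Zhang, {\em Probability bounds for polynomial functions in random variables}, Math. Oper. Res. {\bf 39} (2014), 889--907.

\bibitem{KN} S.~Khot and A.~Naor, {\em Linear equations modulo $2$ and the $L_1$ diameter of convex bodies}, SIAM J. Comput. {\bf 38} (2008), 1448--1463.

\bibitem{KT} K.~Kozhasov and J.~Tonelli-Cueto, {\em Probabilistic bounds on best rank-one approximation ratio}, arXiv:2201.02191, 2022.

\bibitem{QZN} L.~Qi, G.~Zhang and G.~Ni, {\em How entangled can a multi-party system possibly be?}, Phys. Lett. A {\bf 382} (2018), 1465--1471.

\bibitem{Shimony} A.~Shimony, {\em Degree of entanglement}, Ann. New York Acad. Sci. {\bf 755} (1995), 675--679.

\bibitem{WG} T.-C.~Wei and P.~M.~Goldbart, {\em Geometric measure of entanglement and applications to bipartite and multipartite quantum states}, Phys. Rev. A {\bf 68} (2003), 042307.

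\end{thebibliography}

\end{document}
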